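# A Sharp Square-Root Law for Rejections in Speculative Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling accelerates a diffusion model by verifying in parallel the states proposed by a draft model, and each rejection forces a new call to the target model. De Bortoli, Galashov, Gretton and Doucet bounded the acceptance ratio of one step when both models use exact scores. Their bound requires smooth data, has a dimension-dependent constant, and assumes that the current state has exactly the law of the noised data. We control the whole run of the discretized sampler, without smoothness and with no assumption on the draft distribution. Once the number of steps $K$ exceeds the dimension $d$ by logarithmic factors, the expected number of rejections is, to leading order, at most $(\varepsilon+\varepsilon^{-1})\sqrt{K/8\pi}\;\mathcal G$. Here $\varepsilon$ is the churn and $\mathcal G\le\sqrt{2\,\mathrm{KL}}$ is the largest covariance of the data likelihood ratio with a standard normal variable. This is the exact worst case for every law of the likelihood ratio, so neither the constant nor the divergence can be improved. The condition on $K$ is necessary up to logarithms.

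## 1. Motivation

Speculative sampling (Leviathan et al., 2023; Chen et al., 2023) was extended to diffusion models by De Bortoli et al. (2025) and Hu et al. (2025). The output has the law of the target sampler whatever the draft. The draft only affects the cost, through the number of rejected states.

The main theoretical result of De Bortoli et al. (2025, Theorem 4.3) concerns a draft and a target which are the exact diffusion models of two data distributions $p$ and $q$. It shows that one idealized step is likely to be accepted when $p$ and $q$ are close in relative Fisher information and in $\chi_{16}$ divergence. It leaves open how many rejections a full run makes, whether this number grows with the dimension, and which discrepancy between $p$ and $q$ governs it.

We answer these questions as follows. All proofs are given in the supplementary material.

- We bound the expected number of rejections of the actual Euler chain by a multiple of $\sqrt K\,\mathcal G$, with a dimension-free constant and for every churn (Theorem 3.2). We only require an exponential moment of $q$ and a number of steps nearly linear in the dimension.
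- We compute the limit of the expected number of rejections divided by $\sqrt K$. For each law of $\mathrm dq/\mathrm dp$, its supremum equals our bound (Theorem 3.3).
- We show that with fewer than about $d/\log d$ steps, almost every draft state can be rejected although $\mathrm{KL}(q|p)\le d^{-100}$ (Theorem 3.4).

## 2. Speculative Sampling for Diffusion Models

### 2.1 Target and draft models

Time runs in the direction of sampling, so $t=0$ is the noisiest level. A *schedule* is a pair of positive $C^2$ functions $\alpha,\sigma$ on $[0,1]$. We set
$$\lambda_t=\alpha_t^2/\sigma_t^2,\qquad \beta_t=(\log\lambda_t)',\qquad f_t=\alpha_t'/\alpha_t,\qquad g_t^2=\sigma_t^2\beta_t,$$
and require $\beta_t>0$. This covers the usual schedules once singular endpoints are trimmed. We fix $H\ge1$ such that
$$\max\{\beta,\ |f|,\ |g'|/g,\ (f^2+|f'|)(\alpha+\sigma)/g\}\le H\quad\text{on }[0,1].$$

Let $q$ and $p$ be the target and draft data distributions on $\mathbb R^d$. Let $q_t$ be the density of $\alpha_tX+\sigma_tZ$, where $X\sim q$ and $Z\sim\mathcal N(0,\mathrm{Id})$ are independent, and let $s^q_t=\nabla\log q_t$. Define $p_t$ and $s_t^p$ likewise. With $\gamma=1/K$, $t_k=k\gamma$ and churn $\varepsilon>0$, the target chain is
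$$\hat Y_{k+1}=\hat Y_k+\gamma\Big(f_{t_k}\hat Y_k+\tfrac{1+\varepsilon^2}2g_{t_k}^2s^q_{t_k}(\hat Y_k)\Big)+\varepsilon g_{t_k}\sqrt\gamma\,Z_k,\qquad \hat Y_0\sim q_0, \tag{1}$$
with independent standard normal vectors $Z_k$. The draft chain uses $s^p$ in place of $s^q$.

The speculative sampler drafts a window of $w$ states and evaluates the target model at all of them in one parallel call. It keeps the states preceding the first rejection and corrects the rejected one. Each decision uses the reflection maximal coupling of Bou-Rabee et al. (2020). The output has the law of (1), and step $k$ is rejected with probability
$$r_k=\mathbb E\,\psi(\|\Delta_k(\hat Y_k)\|),\qquad \psi(x)=2\Phi(x/2)-1,\qquad \Delta_k=\tfrac{\varepsilon+\varepsilon^{-1}}2\sqrt\gamma\,g_{t_k}(s^p_{t_k}-s^q_{t_k}),$$
where $\Phi$ is the standard normal c.d.f. (De Bortoli et al., 2025, Section 3.3). Note that $\psi(x)\le\min(1,x/\sqrt{2\pi})$.

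Let $N$ be the number of rejections, so that $\mathbb E N=\sum_{k<K}r_k$. The number of target calls lies between $N$ and $N+\lceil K/w\rceil$. We write
$$\kappa=(\varepsilon+\varepsilon^{-1})/\sqrt{8\pi}.$$

### 2.2 Acceptance ratio and acceptance probability

Theorem 4.3 of De Bortoli et al. (2025) is stated as a lower bound on $\mathbb E[a_k]$, where $a_k$ is the ratio of the two transition densities at the draft state. Since $\mathbb E[a_k]=1$, its informative form is the one in their appendix, which bounds $\mathbb E[\log a_k]=-\frac12\mathbb E\|\Delta_k\|^2$. In terms of rejections it gives
$$r_k^2\le C\gamma\,\kappa^2g_{t_k}^2\min\big\{(\sigma_{t_k}^{-1}-\sigma_{t_k})^2+\alpha_{t_k}^2,\ \mathrm D(p,q)/\alpha_{t_k}^2\big\}. \tag{2}$$
Here $\mathrm D$ is the relative Fisher information plus $\chi_{16}(q|p)^{1/8}+\chi_{16}(p|q)^{1/8}$. The densities must be $C^1$. The constant $C$ depends on $d$, on fourth moments of the data and their scores, and on $\chi$-divergences. The proof also assumes that $\hat Y_k\sim q_{t_k}$, which the chain (1) does not satisfy in general.

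## 3. Theoretical analysis

### 3.1 A divergence adapted to rejections

Let $G\sim\mathcal N(0,1)$. If $q\ll p$, there is a nondecreasing $F\ge0$ such that $F(G)$ has the law of $L=\mathrm dq/\mathrm dp$ under $p$. Define
$$\mathcal G(q|p)=\mathbb E[G\,F(G)]\in[0,\infty],$$
and set $\mathcal G(q|p)=\infty$ if $q\not\ll p$. For example, $\mathcal G(\mathcal N(m,\mathrm{Id})\,|\,\mathcal N(0,\mathrm{Id}))=\|m\|$. By Lemma A.1,
$$\mathcal G(q_1|p_1)^2\le\mathcal G(q|p)^2\le\min\{2\,\mathrm{KL}(q|p),\ \chi^2(q|p)\}. \tag{3}$$
In particular $\mathcal G(q|p)^2\le \mathrm D(p,q)$. Moreover, $\mathcal G$ can be finite when $\mathrm{KL}$ is infinite. Convexity of $\mathrm{KL}$ also gives $\mathcal G(q_1|p_1)\le\sqrt{\lambda_1}\,W_2(p,q)$, which applies to mutually singular data.

We first control the score gap under the exact marginals. Set
$$V(q|p)=\int_0^1g_t\,\mathbb E_{q_t}\|s^q_t-s^p_t\|\,\mathrm dt .$$

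**Proposition 3.1 (Control under exact marginals).** *For all probability distributions $p,q$ on $\mathbb R^d$ and all $t$,*
$$V(q|p)\le\mathcal G(q_1|p_1),\qquad\qquad \sigma_t\,\mathbb E_{q_t}\|s^q_t-s^p_t\|\le\sqrt{2\pi d}\ \mathcal G(q|p).$$

The first inequality is an instance of a known principle for martingales, see Section 4. The main work is to transfer it to the chain (1) and to show that diffusion models saturate it.

### 3.2 Upper bound on the number of rejections

**Theorem 3.2 (Control of rejections).** *There are $C,c>0$ depending only on $\varepsilon$ such that the following holds. Let $p$ be arbitrary, let $\mathbb E_q\exp(\|X\|/R)\le2$, let $\eta\in(0,1]$, and let $K\ge3$ satisfy*
$$K\ge C\eta^{-2}H^2(d+R)\log^4K. \tag{4}$$
*Then*
$$\mathbb EN\le(1+\eta)\,\kappa\sqrt K\,V(q|p)+CK\,q_1\!\left(\log\frac{q_1}{p_1}>\frac{c\eta K}{H}\right)+K^{-10}. \tag{5}$$
*Moreover, for every $k<K$,*
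$$\mathbb EN\le C\sqrt{HK}\ \mathcal G(q_1|p_1)+K^{-10}, \tag{6}$$
$$\mathbb EN\le(1+\eta)\,\kappa\sqrt K\,\mathcal G(q_1|p_1)+CH\eta^{-1}\,\mathrm{KL}(q_1|p_1)+K^{-10}, \tag{7}$$
$$r_k\le(\varepsilon+\varepsilon^{-1})\sqrt{\gamma\beta_{t_k}d}\ \mathcal G(q|p)+K^{-10}. \tag{8}$$

Several points distinguish this result from (2).

- It concerns the chain that is actually run, for every churn.
- The bounds (5)–(7) do not involve $d$ or $R$. Neither distribution needs a density.
- The divergence $\mathrm D$ is replaced by the smaller quantity $\mathcal G^2$. The discretization error enters as a factor $1+\eta$, so the bounds stay informative for very accurate drafts.
- Starting (1) from $\mathcal N(0,\mathrm{Id})$ adds at most $K\|\mathcal N(0,\mathrm{Id})-q_0\|_{\mathrm{TV}}$ to $\mathbb EN$. For the variance-preserving schedule with constant $\beta\ge1$ we have $H=O(\beta^{3/2})$. Taking $\alpha_0$ and $\sigma_1$ polynomially small in $K$ then makes this term negligible, at the price of further logarithms in (4).

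### 3.3 Optimality

The next result shows that $\kappa\,\mathcal G$ is the exact worst case for each law of the likelihood ratio.

**Theorem 3.3 (Optimal divergence).** *Fix a schedule and $\varepsilon>0$.*

*(a) If $q$ has an exponential moment and $\mathcal G(q_1|p_1)<\infty$, then $\mathbb EN/\sqrt K\to\kappa V(q|p)$ as $K\to\infty$.*

*(b) Let $F\ge0$ be nondecreasing, with $\mathbb EF(G)=1$ and $\mathbb E[GF(G)]<\infty$. Then*
$$\sup_{d,\,p,\,q}\ \lim_{K\to\infty}\frac{\mathbb EN}{\sqrt K}=\kappa\,\mathbb E[GF(G)],$$
*where the supremum is over pairs such that $q$ has an exponential moment and $\mathrm dq/\mathrm dp$ has the law of $F(G)$ under $p$.*

All $f$-divergences and Rényi divergences, in either direction, are functions of the law of $\mathrm dq/\mathrm dp$. Hence any dimension-free bound on the limit expressed through them is at least $\kappa\,\mathcal G(q|p)$, at every pair where the latter is finite. The choice $F(x)=e^{mx-m^2/2}$ shows that the worst case under $\mathrm{KL}(q|p)\le D$ is
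$$\sup\ \lim_{K\to\infty}\frac{\mathbb EN}{\sqrt K}=\frac{\varepsilon+\varepsilon^{-1}}2\sqrt{\frac D\pi}.$$
Part (a) also shows that $\varepsilon=1$ minimizes the limiting number of rejections itself, for every pair $p,q$ to which it applies.

Finally, the dependence on $d$ in (4) is necessary up to logarithms.

**Theorem 3.4 (Failure with few steps).** *Fix a schedule, $\varepsilon>0$ and $\eta\in(0,1)$. There is $C$ such that, for all $K\ge C$ and $d\ge CK$, some $p,q$ on $\mathbb R^d$ satisfy*
$$\mathbb E_q\exp\big(\|X\|/(C\sqrt d)\big)\le2,\qquad \mathrm{KL}(q|p)\le Cd\,e^{-d/(CK)},\qquad \mathbb EN\ge(1-\eta)K .$$

Thus, among pairs with $R=O(\sqrt d)$ and $\mathrm{KL}(q|p)\le d^{-100}$, the worst case is nearly $K$ rejections when $K$ is a small multiple of $d/\log d$. By (6), it is $o(1)$ when $K$ is a large multiple of $d\log^4d$.

## 4. Related works

**Speculative sampling.** The closest result is Theorem 4.3 of De Bortoli et al. (2025). For language models, Yin et al. (2024) express the expected number of rejections as a sum of total variation distances. Hu et al. (2025) bound the number of calls for a frozen draft. Soen et al. (2026) carry that bound over to block verification, and Bullo et al. (2026) compute one-step acceptance probabilities for draft trees. Anari et al. (2025) reach $\tilde O(\sqrt d)$ rounds with a different algorithm and no draft model. These works do not relate the cost of a run to the discrepancy between two data distributions.

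**Martingales of maximal variation.** The normal quantile function appears in the maximal $L^1$ variation of a martingale in Mertens and Zamir (1977) and De Meyer (2010). In continuous time, the largest mean volatility for a given terminal law is attained by the Bass martingale (Backhoff-Veraguas et al., 2020; see Backhoff et al., 2024, for a geometric version). The inequality $V\le\mathcal G$ is this principle applied to the likelihood ratio. The weaker bound $V\le\sqrt{2\,\mathrm{KL}}$ also follows from de Bruijn's identity (see Klartag and Ordentlich, 2024). Theorem 3.3(b) adds that the extremal martingale can be imitated by exact diffusion models under any prescribed schedule.

**Discretization of diffusion models.** Benton et al. (2024) obtained nearly $d$-linear bounds from the martingale structure of the score. To treat general churn with high probability, we combine this structure with the forward–backward decomposition of Lyons and Zheng (1988). Wang and Zhang (2026) also use Itô's formula in both time directions, for another sampler. Random codebooks were used as hard instances for diffusion sampling by Xun and Price (2026). Truncating the likelihood ratio of each codeword is a classical soft-covering argument, used in this setting by Wang and Zhang (2026) and Chen et al. (2026).

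## 5. Discussion

For exact scores, the number of rejections follows a square-root law whose worst-case constant is $\kappa\,\mathcal G$, and this law sets in at $K\approx d$ up to logarithms.

These results have limits. They concern an independent draft verified step by step, and they count target calls only. Block verification and draft trees may need fewer calls. Both scores are exact, as in the theorem we strengthen. We do not claim that the logarithms in (4) or the factor $\sqrt d$ in (8) are optimal.

---

## Organization of the Supplementary Material

Appendix A proves Proposition 3.1. Appendix B treats the Euler chain and proves Theorems 3.2 and 3.3(a). Appendix C introduces a random codebook and proves Theorem 3.3(b). Appendix D uses the same codebook to prove Theorem 3.4.

## A. Control under exact marginals

### A.1 Properties of the divergence

**Lemma A.1 (Properties of $\mathcal G$).** *Let $L\ge0$ have mean one and the law of $F(G)$, with $F$ nondecreasing. Write $\mathcal G=\mathbb E[GF(G)]$ and $\mathrm{KL}=\mathbb E[L\log L]$.*

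1. *Let $a>0$ and let $\xi$ satisfy $\mathbb E\phi(\xi)\le\mathbb E\phi(aG)$ for all convex $\phi$, and $\mathbb E[L\xi_-]<\infty$. Then $\mathbb E[L\xi]\le a\mathcal G$.*
2. *Replacing $L$ by a conditional expectation of $L$ does not increase $\mathcal G$.*
3. *$\mathcal G^2\le\min\{2\,\mathrm{KL},\operatorname{Var}L\}$, and $\mathcal G<\infty$ if $\mathbb E[L\sqrt{\log_+L}]<\infty$.*
4. *For $u\ge2$, $\mathbb E[L;\log L>u]\le C\min\{\mathcal G/\sqrt u,\ \mathrm{KL}/u\}$ with $C$ universal. If $\mathcal G<\infty$, the left side is $o(u^{-1/2})$ as $u\to\infty$.*

*Proof.* (1) For an event $E$, choose $z$ with $\mathbb P(G>z)=\mathbb P(E)$. Then
$$\mathbb E[\xi;E]\le az\,\mathbb P(E)+\mathbb E(\xi-az)_+\le a\,\mathbb E[G;G>z].$$
If $\mathbb P(E)\in\{0,1\}$, the two outer terms vanish. Take $E=\{L>v\}$ and integrate over $v>0$.

(2) Let $L'$ be the conditional expectation. Using independent randomness, construct from $L'$ a standard normal $G'$ comonotone with it. Then $\mathbb E[L'G']=\mathbb E[LG']$, and (1) applies.

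(3) The entropy inequality gives $\theta\mathcal G\le\mathrm{KL}+\theta^2/2$ for all $\theta>0$. Cauchy–Schwarz applied to $\mathbb E[G(F(G)-1)]$ gives the variance bound. The last claim follows from $xy\le2y\sqrt{\log_+y}+|x|e^{x^2/4}$, valid for $y\ge0$.

(4) We have $\mathcal G=\mathbb E[G(F(G)-F(0))]$ with a nonnegative integrand, and $F(0)\le2$ by Markov's inequality. The set $\{F>e^u\}$ is an upper half-line of Gaussian measure at most $e^{-u}$. On it, $G\ge c\sqrt u$ and $F(G)-F(0)\ge F(G)/2$. Hence
$$\mathbb E[L;\log L>u]\le Cu^{-1/2}\,\mathbb E\big[G(F(G)-F(0));F(G)>e^u\big],$$
which proves both claims involving $\mathcal G$. For the remaining one, note that $L\log L-L+1$ is nonnegative, and is at least $(u-1)L$ when $\log L>u$. ∎

### A.2 Proof of Proposition 3.1

Let $B$ be a Brownian motion independent of $X$, and set
$$Z_t=B_{\lambda_t}/\sqrt{\lambda_t},\qquad Y_t=\alpha_tX+\sigma_tZ_t. \tag{9}$$
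Write $\mathbb P$ when $X\sim p$ and $\mathbb Q$ when $X\sim q$, and let $(\mathcal F_t)$ be the filtration of $Y$. By the Brownian bridge property, the past of $Y$ given $Y_t$ is independent of $X$. Therefore $\mathrm d\mathbb Q/\mathrm d\mathbb P=(q_1/p_1)(Y_1)$ on $\mathcal F_1$.

The process $Y$ has drift $f_tY_t-\beta_t\sigma_tZ_t$ and diffusion coefficient $g_t$. Tweedie's formula reads $\sigma_ts_t^p(Y_t)=-\mathbb E_{\mathbb P}[Z_t|\mathcal F_t]$. Hence, by the innovation theorem,
$$\mathrm dW_t^p=g_t^{-1}\big(\mathrm dY_t-(f_tY_t+g_t^2s_t^p(Y_t))\,\mathrm dt\big)$$
defines a $\mathbb P$-Brownian motion for $(\mathcal F_t)$. Likewise $W^q$ is a $\mathbb Q$-Brownian motion.

*First inequality.* Let $e_t$ be the direction of $(s_t^q-s_t^p)(Y_t)$, or a fixed unit vector where this vanishes. The variable $\xi=\int_0^1\langle e_t,\mathrm dW^p_t\rangle$ is standard normal under $\mathbb P$. Also,
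$$\xi=\int_0^1\langle e_t,\mathrm dW_t^q\rangle+\int_0^1g_t\|s_t^q-s_t^p\|(Y_t)\,\mathrm dt .$$
Thus $\mathbb E_{\mathbb Q}\xi_-<\infty$ and $\mathbb E_{\mathbb Q}\xi=V(q|p)$. Lemma A.1(1) concludes.

*Second inequality.* Assume $q\ll p$, fix $t$ and drop it from the notation. Let $e(Y)$ be the direction of $\mathbb E_{\mathbb Q}[Z|Y]-\mathbb E_{\mathbb P}[Z|Y]$, and set $\xi=\langle e(Y),Z-\mathbb E_{\mathbb P}[Z|Y]\rangle$. Then $\mathbb E_{\mathbb Q}\xi_-<\infty$ and
$$\sigma\,\mathbb E_{q_t}\|s^q-s^p\|=\mathbb E_{\mathbb Q}\xi=\mathbb E_{\mathbb P}\Big[\frac{\mathrm dq}{\mathrm dp}(X)\,\xi\Big].$$

Under $\mathbb P$, let $Z'$ be a conditionally independent copy of $Z$ given $Y$. The variable $\langle e,Z-Z'\rangle$ is symmetric, and its conditional mean given $(Y,Z)$ is $\xi$. Let $\phi$ be convex and let $\bar\phi$ be its even part, which is convex and nondecreasing on $\mathbb R_+$. Then
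$$\mathbb E_{\mathbb P}\phi(\xi)\le\mathbb E\bar\phi(\|Z\|+\|Z'\|)\le\mathbb E\bar\phi(2\|Z\|).$$
For $\vartheta$ uniform on the sphere, $\|Z\|=c_d\,\mathbb E_\vartheta|\langle\vartheta,Z\rangle|$ with $c_d=\mathbb E\|Z\|/\mathbb E|G|\le\sqrt{\pi d/2}$. By Jensen's inequality, $\mathbb E\bar\phi(2\|Z\|)\le\mathbb E\phi(\sqrt{2\pi d}\,G)$. Lemma A.1(1) concludes. ∎

## B. Control along the Euler chain

In this appendix we assume the hypotheses of Theorem 3.2. Constants depend only on $\varepsilon$, and $\ell=\log K$. The constant in (4) is chosen last. In particular $K$ is large and $H,d,R\le K$.

For the distribution $q$, set
$$h_t=\sigma_ts^q_t,\qquad \Theta_t(y)=\mathbb E[\|Z\|^2\,|\,\alpha_tX+\sigma_tZ=y],\qquad \Sigma_t(y)=\operatorname{Cov}(Z\,|\,\alpha_tX+\sigma_tZ=y).$$
A superscript $p$ denotes the same objects for $p$. Tweedie's formulas and Jensen's inequality give
$$\|h\|^2\le\Theta,\qquad\sigma\nabla h=\Sigma-\mathrm{Id},\qquad \operatorname{tr}\Sigma\le\Theta,\qquad g^2\|\nabla h\|_F^2\le H(\Theta^2+d),\qquad\mathbb E_{q_t}e^{\Theta_t/4}\le2^{d/2}. \tag{10}$$
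Introduce the operators
$$\mathcal D=\partial_t+(fy+\tfrac12g^2s^q)\cdot\nabla,\qquad\mathcal A=\tfrac12g^2(\Delta+s^q\cdot\nabla).$$
The marginals solve $\partial_tq_t=-\nabla\cdot(fyq_t)-\frac12g^2\Delta q_t$. Dividing by $q_t$ and taking a gradient yields $(\mathcal D+\mathcal A)s^q=-fs^q$. Since $\sigma'/\sigma=f-\beta/2$, we obtain
$$(\mathcal D+\mathcal A)h=-\tfrac\beta2h,\qquad(\mathcal D+\mathcal A)\|h\|^2=-\beta\|h\|^2+g^2\|\nabla h\|_F^2. \tag{11}$$

### B.1 A martingale inequality

**Lemma B.1 (Martingale deviations).** *Let $M$ be a continuous vector-valued local martingale on $[0,T]$ with $M_0=0$, and let $\langle M\rangle$ be the trace of its bracket. For $\theta,x>0$, with probability at least $1-2e^{-x}$,*
$$\sup_t\|M_t\|\le\theta\langle M\rangle_T/2+x/\theta .$$
*Moreover, outside an event of probability $K^{-18}$, if $\langle M\rangle_T\le K^2$ then $\sup_t\|M_t\|^2\le C\ell(\langle M\rangle_T+\gamma)$.*

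*Proof.* The Hessian of $y\mapsto\cosh(\theta\|y\|)$ is at most $\theta^2\cosh(\theta\|y\|)\mathrm{Id}$. So $\cosh(\theta\|M\|)e^{-\theta^2\langle M\rangle/2}$ is a nonnegative supermartingale, and the maximal inequality gives the first claim. For the second, take $x=20\ell$ and a union bound over the powers of two $\theta\in[K^{-2},K^2]$. Then use the one closest to $\sqrt{\ell/(\langle M\rangle_T+\gamma)}$. ∎

### B.2 Domination of the Euler chain

**Proposition B.2 (Domination).** *For every $k\le K$ and measurable $\Psi:\mathbb R^d\to[0,1]$,*
$$\mathbb E\Psi(\hat Y_k)\le e^{\eta/4}\,\mathbb E_{q_{t_k}}\Psi+K^{-12}.$$

*Proof.* **Step 1: a reference diffusion.** Let $\underline t$ be the last grid point not exceeding $t$. Set $\varsigma_t=\varepsilon g_{\underline t}$ and $\varepsilon_t=\varsigma_t/g_t\in[\varepsilon/e,\,e\varepsilon]$. Within this proof, $Y$ denotes the solution of
$$\mathrm dY_t=b_t(Y_t)\,\mathrm dt+\varsigma_t\,\mathrm dW_t,\qquad b_t(y)=f_ty+\tfrac12(g_t^2+\varsigma_t^2)s_t^q(y),\qquad Y_0\sim q_0 .$$
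It has the same noise as (1), and $b_{t_k}$ is the drift in (1).

The drift is locally Lipschitz, $q_t$ solves the associated Fokker–Planck equation, and $\int_0^1\mathbb E_{q_t}\|b_t\|^2\mathrm dt<\infty$. We use two standard facts.

- By the superposition principle (Trevisan, 2016), a continuous curve of probability measures solving a Fokker–Planck equation with integrable coefficients is the marginal flow of a weak solution. Hence $Y$ exists on $[0,1]$ and $Y_t\sim q_t$.
- By time reversal under finite energy (Föllmer, 1986; Cattiaux et al., 2023), applied after a deterministic time change, $(Y_{1-u})_u$ is a diffusion in its own filtration. Its noise coefficient is $\varsigma$ and its drift is $-b+\varsigma^2s^q$, both evaluated at time $1-u$.

The forward and backward space-time generators are therefore $\pm\mathcal D+\varepsilon_t^2\mathcal A$.

Let $c_\pm=(\varepsilon_t^{-2}\pm1)/2$ and let $\phi$ be of class $C^{1,2}$. On each step, apply Itô's formula forward to $c_+\phi$ and backward to $c_-\phi$, and add the results. Since $c_+-c_-=1$ and $c_+'=c_-'$, we get for $u\le t$
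$$\phi(t,Y_t)-\phi(u,Y_u)=\int_u^t(\mathcal D+\mathcal A)\phi+(M_t-M_u)+(\bar M_{1-u}-\bar M_{1-t}). \tag{12}$$
Here $M$ and $\bar M$ are continuous local martingales for the forward and backward filtrations. The bracket of each over the corresponding interval is at most $C\int_u^tg^2\|\nabla\phi\|^2$. Integrands are evaluated along $Y$.

**Step 2: variation of the score.** Let $\Lambda=Cd\ell$. By (10) and Markov's inequality, outside an event of probability $K^{-15}$,
$$\Theta_1\le\Lambda,\qquad H\int_0^1(\Theta^3+d\Theta)\mathbf 1_{\Theta>\Lambda}\le1,\qquad\int_0^1\frac{\|Y_t\|^2\,\mathrm dt}{(\alpha_t+\sigma_t)^2}\le C(R^2\ell^2+\Lambda). \tag{13}$$
For the last bound, the integrand is stochastically dominated by $\max(\|X\|^2,\|Z\|^2)$, whose expected excess over $CR^2\ell^2+\Lambda$ is at most $K^{-20}$. We work on the event (13). On it, $\int_0^1\|h\|^2\le\Lambda+1$.

Let $U=\int_0^1g^2\|\nabla h\|_F^2$, which is finite by continuity. By (11) and (12) with $\phi=\|h\|^2$,
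$$U\le\Lambda+H(\Lambda+1)+|M_1|+|\bar M_1|.$$
Both brackets are at most $C\int g^2\|h\|^2\|\nabla h\|_F^2\le C_1(\Lambda U+1)$. Apply Lemma B.1 with $\theta=1/(2C_1\Lambda)$ and $x=20\ell$. The two martingale terms then total at most $U/2+C\Lambda\ell$, so
$$U\le CHd\ell^2 .$$

Let $U_k$ be the contribution of step $k$ to $U$. Apply (12) to $\phi=h$, and the second part of Lemma B.1 to both martingales on each step. With (11), this gives for all $k$
$$\sup_{t\in[t_k,t_{k+1}]}\|h_t(Y_t)-h_{t_k}(Y_{t_k})\|^2\le C\ell(U_k+\gamma)+CH^2\gamma\int_{t_k}^{t_{k+1}}\|h\|^2 .$$
Summing over $k$,
$$\int_0^1\|h_t(Y_t)-h_{\underline t}(Y_{\underline t})\|^2\,\mathrm dt\le C\gamma Hd\ell^3 . \tag{14}$$

**Step 3: variation of the drift.** Set $\vartheta_t=(b_t(Y_t)-b_{\underline t}(Y_{\underline t}))/\varsigma_t$. Write $b_t(y)/\varsigma_t=f_ty/\varsigma_t+j_th_t(y)$, where $j_t=(g_t^2+\varsigma_t^2)/(2\sigma_t\varsigma_t)$. Within a step, $j\le C\sqrt H$ and $|j'|\le CH^{3/2}$. By (14), the score part contributes at most $C\gamma H^2d\ell^3+C\gamma^2H^3\Lambda$ to $\int_0^1\|\vartheta\|^2$.

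The linear part of $\vartheta_t$ equals
$$\int_{\underline t}^t\Big(\frac{f'+f^2}{\varsigma}\,Y+fjh\Big)\mathrm du+\int_{\underline t}^tf\,\mathrm dW .$$
By the definition of $H$, (13) and Lemma B.1, it contributes at most
$$C\gamma^2H^2(R^2\ell^2+\Lambda)+C\gamma^2H^3\Lambda+C\gamma H^2d\ell .$$
Since $\gamma R\le1$ and $\gamma H\le1$, we conclude that with probability at least $1-K^{-13}$,
$$\int_0^1\|\vartheta_t\|^2\,\mathrm dt<v:=C\gamma H^2(d+R)\ell^3 .$$

**Step 4: change of measure.** Let $\tau$ be the first time at which $\int_0^t\|\vartheta\|^2$ reaches $v$. Let $\tilde{\mathbb P}$ have density
$$\mathcal E=\exp\Big(-\int_0^{\tau\wedge1}\langle\vartheta,\mathrm dW\rangle-\tfrac12\int_0^{\tau\wedge1}\|\vartheta\|^2\Big)$$
with respect to the reference law. By Girsanov's theorem, $\tilde W=W+\int_0^{\cdot\wedge\tau}\vartheta$ is a $\tilde{\mathbb P}$-Brownian motion. On $\{\tau>1\}$, the chain (1) started at $Y_0$ and driven by $\tilde W$ coincides with $(Y_{t_k})_k$.

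Under $\tilde{\mathbb P}$, $\log\mathcal E$ is at most $v/2$ plus a martingale with bracket at most $v$. By (4), $v\le\eta/4$ and
$$\tilde{\mathbb P}(\log\mathcal E>\eta/4)\le e^{-\eta^2/(128v)}\le K^{-13}.$$
So $\tilde{\mathbb E}\zeta\le e^{\eta/4}\mathbb E\zeta+K^{-13}$ for every variable $\zeta\in[0,1]$. Apply this to $\Psi(Y_{t_k})$ and to $\mathbf 1_{\tau\le1}$, and add. ∎

### B.3 From the grid to the integral

The score gap could be large at grid points and small between them. The next result excludes this unless the likelihood ratio is very large.

**Proposition B.3 (Grid control).** *We have*
$$\sum_{k<K}\mathbb E_{q_{t_k}}\psi(\|\Delta_k\|)\le e^{\eta/4}\kappa\sqrt K\,V(q|p)+CK\Big[q_1\Big(\log\frac{q_1}{p_1}>\frac{\eta K}{256H}\Big)+K^{-12}\Big].$$

*Proof.* We return to the process (9), whose generator under $\mathbb Q$ is $\mathcal D+\mathcal A$. Let $\delta_t=(h_t-h_t^p)(Y_t)$. By (10) and (11) applied to $p$,
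$$(\mathcal D+\mathcal A)h^p=-\tfrac\beta2h^p+g^2\nabla h^p\,(s^q-s^p)=-\tfrac\beta2h^p+\beta(\Sigma^p-\mathrm{Id})(h-h^p).$$
Hence under $\mathbb Q$ the process $\delta$ has drift $\beta(\frac12\mathrm{Id}-\Sigma^p)\delta$.

Let $\Lambda=\eta K/(8H)$, and let $\tau$ be the first time at which $\max(\Theta_t,\Theta_t^p)(Y_t)\ge\Lambda$. Before $\tau$ we have $\|\delta\|\le2\sqrt\Lambda$ and $\beta\Sigma^p\preceq H\Lambda\,\mathrm{Id}$. Apply Itô's formula to the convex function $(\|\delta\|^2+a)^{1/2}$ and let $a\downarrow0$. This shows that $e^{H\Lambda t}\|\delta_t\|$, stopped at $\tau$, is a bounded submartingale on $\{\tau>0\}$. For $t\in[t_k,t_{k+1}]$ we get
$$\mathbb E_{\mathbb Q}[\|\delta_{t_k}\|;\tau>t_k]\le e^{\eta/8}\Big(\mathbb E_{\mathbb Q}\|\delta_t\|+2\sqrt\Lambda\,\mathbb Q(t_k<\tau\le t_{k+1})\Big).$$
Moreover $\psi(\|\Delta_k\|)\le\min(1,\kappa\sqrt{\gamma\beta_{t_k}}\|\delta_{t_k}\|)$ and $\sqrt{\beta_{t_k}}\le e^{3H\gamma}\sqrt{\beta_t}\le e^{\eta/8}\sqrt{\beta_t}$. Average over $t$ in each step and sum over $k$. Since $V=\int_0^1\sqrt{\beta_t}\,\mathbb E_{\mathbb Q}\|\delta_t\|\,\mathrm dt$ and $\gamma H\Lambda\le1$,
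$$\sum_{k<K}\mathbb E_{q_{t_k}}\psi(\|\Delta_k\|)\le e^{\eta/4}\kappa\sqrt K\,V+(K+C)\,\mathbb Q(\tau\le1).$$

It remains to bound $\mathbb Q(\tau\le1)$. Let $Z_*=\sup_t\|Z_t\|$. Cover $[\lambda_0,\lambda_1]$ by at most $3H$ intervals of the form $[l,2l]$. Doob's $L^2$ inequality on each gives
$$\mathbb Ee^{Z_*^2/16}\le12H\,\mathbb Ee^{\|Z\|^2/8}\le12He^d.$$
We have $\exp(\Theta_t^p(Y_t)/16)\le\mathbb E_{\mathbb P}[e^{Z_*^2/16}|\mathcal F_t]$, so the maximal inequality gives $\mathbb P(\sup_t\Theta_t^p\ge\Lambda)\le12He^{d-\Lambda/16}$. The same holds for $\Theta$ under $\mathbb Q$. Finally, for $E\in\mathcal F_1$,
$$\mathbb Q(E)\le e^{\Lambda/32}\,\mathbb P(E)+q_1\big(\log(q_1/p_1)>\Lambda/32\big).$$
By (4), $24He^{d-\Lambda/32}\le K^{-12}$, which completes the proof. ∎

### B.4 Proofs of Theorem 3.2 and Theorem 3.3(a)

Apply Proposition B.2 to $\Psi=\psi(\|\Delta_k\|)$, sum over $k$, and use Proposition B.3. Since $e^{\eta/2}\le1+\eta$, this gives (5). The bounds (6) and (7) follow from (5), Proposition 3.1 and Lemma A.1(4), with $\eta=1$ for (6). The bound (8) follows from Proposition B.2 and the second inequality of Proposition 3.1. This proves Theorem 3.2.

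For Theorem 3.3(a), fix $\eta$. Condition (4) holds for large $K$, and the middle term of (5) is $o(\sqrt K)$ by Lemma A.1(4). Letting $\eta\downarrow0$ gives $\limsup\mathbb EN/\sqrt K\le\kappa V$.

Conversely, Proposition B.2 shows that the law of $\hat Y_k$ is within $o(1)$ of $q_{t_k}$ in total variation, uniformly in $k$. Fix $m>0$ and let $\phi_t=\min(m,g_t\|s_t^q-s_t^p\|)$. As $\psi$ is increasing and $\psi'(0)=1/\sqrt{2\pi}$, we have $\sqrt K\,\psi(\|\Delta_k\|)\ge(1-o(1))\kappa\,\phi_{t_k}$ uniformly. The map $t\mapsto\mathbb E_{q_t}\phi_t$ is continuous, so
$$\liminf_{K\to\infty}\mathbb EN/\sqrt K\ge\kappa\int_0^1\mathbb E_{q_t}\phi_t\,\mathrm dt .$$
Let $m\to\infty$. ∎

## C. Optimality of the divergence

### C.1 A label revealed at a prescribed time

Fix $t_*\in(0,1)$ and $a\in(0,1]$. In dimension $b\ge2$, let $\nu=\mathcal N(0,a^2\mathrm{Id})$ and
$$v_t=a^2\alpha_t^2+\sigma_t^2,\qquad\rho_t=a\alpha_t/\sqrt{v_t},\qquad I_t=\tfrac12\log(1+a^2\lambda_t).$$
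Draw $J=\lceil e^{bI_{t_*}}\rceil$ independent codewords $x_1,\dots,x_J$ from $\nu$. Let $\mu$ be their empirical measure and let $\pi=(\mu+\nu)/2$. The *label* $\zeta(x)$ is $1$ if $x$ is a codeword and $-1$ otherwise. We have
$$\Gamma_t(y):=\frac{\mu_t(y)}{\nu_t(y)}=\sum_je^{\iota_t(x_j,y)},\qquad\iota_t(x,y)=\log\frac{\mathcal N(y;\alpha_tx,\sigma_t^2\mathrm{Id})}{J\,\nu_t(y)} .$$

Let $\mathbb E^*$ refer to $X\sim\nu$ and $Y=\alpha_tX+\sigma_tZ$. By Bayes' rule, averaging over the codebook gives
$$\mathbb E\sum_je^{\iota_t(x_j,y)}\phi(x_j,y)=\mathbb E^*[\phi(X,Y)\,|\,Y=y]. \tag{15}$$
Each coordinate pair of $(X,Y)$ is Gaussian with correlation $\rho_t$. Diagonalizing its covariance shows that, under $\mathbb P^*$,
$$\iota_t(X,Y)\overset{d}{=}bI_t-\log J+\rho_t\,\Xi, \tag{16}$$
where $\Xi$ is half the difference of two independent $\chi^2_b$ variables. It has mean $0$ and variance $b$.

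**Lemma C.1 (Sharp transition).** *As $b\to\infty$, $\mathbb E\|\mu_t-\nu_t\|_{\mathrm{TV}}$ tends to $0$ for $t<t_*$ and to $1$ for $t>t_*$.*

*Proof.* Let $y\sim\nu_t$ be independent of the codebook. By (16), $\iota_t\to-\infty$ in $\mathbb P^*$-probability if $t<t_*$, and $\iota_t\to+\infty$ if $t>t_*$. In the first case, split the sum $\Gamma_t$ according to the sign of $\iota_t$. Bounding one part by its mean and the other by its conditional variance, (15) gives
$$\mathbb E|\Gamma_t(y)-1|\le2\,\mathbb P^*(\iota_t>0)+\mathbb E^*[e^{\iota_t};\iota_t\le0]^{1/2}\to0.$$
In the second case, $\mathbb E\min(1,\Gamma_t(y))\le\mathbb E^*\min(1,e^{-\iota_t})\to0$. ∎

### C.2 Proof of Theorem 3.3(b)

The upper bound follows from part (a), Proposition 3.1 and (3). For the lower bound, we build many independent labels revealed at uniformly spread times, so that the posterior mean of their normalized sum behaves like a Brownian motion. Fix $\eta>0$.

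**Step 1: revealing a label at a constant rate.** Take $t_*=1/2$ and $a=1$, and write $\omega_t=\log\lambda_t$. For a fixed codebook and $X\sim\pi$, let
$$m(\omega)=\mathbb E\big[\mathbb E[\zeta(X)\,|\,X+e^{-\omega/2}Z]^2\big].$$
Consider the rescaled block $e^{u/2}X$ with the same label, and let $z_t(y)$ be the posterior mean of this label at time $t$. Along (9), $z_t(Y_t)$ is a bounded martingale with differential $g_t\langle\nabla z_t,\mathrm dW_t\rangle$ and second moment $m(\omega_t+u)$. Hence $m$ is nondecreasing and locally absolutely continuous, and
$$g_t^2\,\mathbb E\|\nabla z_t(Y_t)\|^2=\omega_t'\,m'(\omega_t+u)\quad\text{for a.e. }t. \tag{17}$$

For $u=0$ we have $\mathbb E|z_t|=\|\mu_t-\nu_t\|_{\mathrm{TV}}$, and $m(\omega_t)$ lies between this number and its square. By Lemma C.1 we can thus choose a sequence of codebooks along which $k_b=m'(\omega_{t_*}+\cdot)$ is an approximate identity. That is, $k_b\ge0$, its total mass is at most one, and its mass in any neighborhood of $0$ tends to one.

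Now choose $u=\omega_{t_*}-\omega_T$ with $T$ uniform on $[0,1]$. Let $\varrho$ be the density of $\omega_T$, so that $\omega_t'\varrho(\omega_t)=1$. The average of (17) over $T$ is $\Upsilon(t)=\omega_t'\,(k_b*\varrho)(\omega_t)$, and
$$\int_0^1|\Upsilon-1|\le\|k_b*\varrho-\varrho\|_{L^1}\to0 .$$
Since $\sqrt\Upsilon\ge\min(\Upsilon,1)$, we can fix a codebook with $\int_0^1\sqrt\Upsilon\ge1-\eta$.

**Step 2: the data distributions.** Draw $T_1,\dots,T_n$ independently and uniformly. Let $p$ be the product of the $n$ corresponding rescaled blocks and of one more coordinate $\mathsf U$, uniform on $[0,1]$. Let $S=n^{-1/2}\sum_i\zeta_i$ be the normalized sum of the labels. Define
$$G_n=\Phi^{-1}\big(p(S<s)+\mathsf U\,p(S=s)\big)\big|_{s=S},\qquad q=F(G_n)\,p .$$
Under $p$, $G_n$ is exactly standard normal, so $\mathrm dq/\mathrm dp$ has the required law. The law of $(S,G_n)$ does not depend on the $T_i$, and $G_n-S\to0$ in probability by the central limit theorem. Given the labels, each block is Gaussian or finitely supported under $q$. Hence $q$ has an exponential moment.

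**Step 3: reduction to a smooth function.** For $\phi\in L^1(p)$, let $\phi_t(y)=\mathbb E_{\mathbb P}[\phi(X)|Y_t=y]$, and define the seminorm
$$|\phi|_V=\int_0^1g_t\,\mathbb E_{p_t}\|\nabla\phi_t\|\,\mathrm dt .$$
Then $V(q|p)=|F(G_n)|_V$. By Proposition 3.1, (3) and homogeneity, $|\tilde F(G_n)|_V\le\mathbb E[G\tilde F(G)]$ for every nondecreasing $\tilde F\ge0$ with $\mathbb E\tilde F(G)<\infty$. In the same way, after adding a constant, $|\phi|_V\le\|\phi\|_{L^2(p)}$ for every bounded $\phi$.

Choose $l$ such that $\mathbb E[G\,(F(G)-l)_+]\le\eta$. Let $F_0$ be a mollification of $\min(F,l)$ within $\eta$ of it in $L^2(\mathcal N(0,1))$. Then $F_0$ is nondecreasing, and it is bounded together with its first two derivatives. Gaussian integration by parts and the triangle inequality give
$$\mathbb EF_0'(G)\ge\mathbb E[GF(G)]-2\eta,\qquad V(q|p)\ge|F_0(S)|_V-2\eta-\|F_0(S)-F_0(G_n)\|_{L^2(p)}.$$
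The last norm tends to $0$ as $n\to\infty$.

**Step 4: the lower bound.** Let $\phi=F_0(S)$, and let $z^i_t$ be the posterior mean of $\zeta_i$. The labels are independent given $Y_t$. Hence the gradient of $\phi_t$ in block $i$ is $\mathbb E[D_i|Y_t]\,\nabla z_t^i$, where $D_i$ is half the difference between the values of $F_0(S)$ at $\zeta_i=1$ and $\zeta_i=-1$. We have $\sqrt nD_i\ge F_0'(S)-2\|F_0''\|_\infty/\sqrt n$. Therefore
$$g_t\,\mathbb E_{p_t}\|\nabla\phi_t\|\ge\mathbb E_{\mathbb P}\Big[\big(F_0'(S)-2\|F_0''\|_\infty/\sqrt n\big)\sqrt{\Upsilon_n(t)}\Big],\qquad\Upsilon_n(t)=\frac1n\sum_ig_t^2\|\nabla z_t^i(Y_t^i)\|^2 .$$
Including the randomness of the $T_i$, the summands are i.i.d. with mean $\Upsilon(t)$. Thus $\sqrt{\Upsilon_n(t)}\to\sqrt{\Upsilon(t)}$ in $L^2$ for a.e. $t$. By the central limit theorem and Fatou's lemma,
$$\liminf_n\ \mathbb E_T|F_0(S)|_V\ge\mathbb EF_0'(G)\int_0^1\sqrt\Upsilon\ge(1-\eta)\,\mathbb EF_0'(G).$$
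So for some $n$ and some $T_1,\dots,T_n$,
$$V(q|p)\ge(1-\eta)\big(\mathbb E[GF(G)]-2\eta\big)-3\eta .$$
Apply part (a) and let $\eta\downarrow0$. ∎

## D. Failure with few steps

We use the codebook of Appendix C.1 with $t_*=\eta/4$, and set $t_\circ=\eta/2$. As $a\to0$, we have $2I_{t_*}\sim a^2\lambda_{t_*}$ and $\rho_{t_\circ}^2\sim a^2\lambda_{t_\circ}$. We can therefore fix $a$ such that
$$3\upsilon:=\rho_{t_\circ}-\sqrt{2I_{t_*}}>0 .$$
The block dimension is $b=AK$, where $A$ is a large integer and $K\ge A$. Constants $c,C$ may depend on the schedule, $\varepsilon$ and $\eta$, but not on $A$. The notation $o(1)$ refers to $K\to\infty$ with $A$ fixed. We write $m_t^\pi(y)=\mathbb E_\pi[X|Y_t=y]$, and similarly for other priors. By Tweedie's formula, score differences are $\alpha_t/\sigma_t^2$ times the corresponding differences of posterior means.

### D.1 The chain misses the codebook

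Call $y\in\mathbb R^b\setminus\{0\}$ *good at time $t$* if, with $e=y/\|y\|$,
$$\|y\|\le C\sqrt b,\qquad\min_j\langle e,m_t^\nu(y)-x_j\rangle\ge a\upsilon\sqrt b,\qquad\|m_t^\pi(y)-m_t^\nu(y)\|\le C\sqrt{b/A}. \tag{18}$$

**Lemma D.1 (Missed transition).** *For $A$ large and then $K$ large, there is a codebook with $\max_j\|x_j\|\le C\sqrt b$ for which the following holds. With probability at least $15/16$, the chain (1) for $\pi$ is good at every $t_k\ge t_\circ$.*

*Proof.* **Step 1: a Gaussian chain.** Independently of the codebook, let $\xi_0\sim\nu_0$ and
$$\xi_{k+1}=l_k\xi_k+\varepsilon g_{t_k}\sqrt\gamma\,Z_k,\qquad l_k=\big((v_{t_{k+1}}-\varepsilon^2g_{t_k}^2\gamma)/v_{t_k}\big)^{1/2}.$$
Then $\xi_k\sim\nu_{t_k}$. Since $v'=2fv-g^2$,
$$l_k=1+\gamma\Big(f-\tfrac{1+\varepsilon^2}2\,g^2/v\Big)(t_k)+O(\gamma^2). \tag{19}$$
Up to the error term, this is the coefficient of the chain (1) for $\nu$.

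For a unit vector $e$ independent of the codebook, a union bound shows that $\max_j\langle e,x_j\rangle\le a\sqrt b(\sqrt{2I_{t_*}}+\upsilon)$ with probability at least $1-2e^{-\upsilon^2b/2}$. Also $\langle y/\|y\|,m_t^\nu(y)\rangle=a\rho_t\|y\|/\sqrt{v_t}$, and $\rho_t$ is increasing. By concentration of $\|\xi_k\|$, the first two conditions in (18) hold for $\xi_k$ at all $t_k\ge t_\circ$ with probability $1-o(1)$. Since $\log J\le Cb$, we also have $\max_j\|x_j\|\le C\sqrt b$ with probability $1-o(1)$.

**Step 2: the score along this chain.** The density $\varphi$ of $\Xi$ is even, log-concave and bounded by $C/\sqrt b$. By (16), the $\mathbb P^*$-density of $\iota_{t_k}$ at $x$ is at most $\rho_0^{-1}\varphi(x-bI_{t_k}+\log J)$. The numbers $bI_{t_k}$ are at least $cA$ apart. Hence the sum over $k$ of these densities is everywhere at most $C(b^{-1/2}+A^{-1})\le C/A$. With $\theta=A^{-1/2}$, it follows that
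$$\sum_k\mathbb E^*[e^{-\iota_{t_k}};e^{\iota_{t_k}}>\theta]\le CA^{-1/2},\qquad\sum_k\mathbb E^*[e^{\iota_{t_k}};e^{\iota_{t_k}}\le\theta]\le CA^{-3/2}. \tag{20}$$

By (15) and the first bound, outside an event of probability $CA^{-1/2}$, every term $e^{\iota_{t_k}(x_j,\xi_k)}$ is at most $\theta$. Since $s^\pi-s^\nu=\nabla\Gamma/(1+\Gamma)$, we then have $\|s^\pi_{t_k}-s^\nu_{t_k}\|(\xi_k)\le\|\mathsf T_k\|$, where
$$\mathsf T_k=\sum_j\big(e^{\iota_{t_k}}\,\nabla_y\iota_{t_k}\,\mathbf 1\{e^{\iota_{t_k}}\le\theta\}\big)(x_j,\xi_k).$$

Under $\mathbb P^*$ and given $Y$, the vector $\nabla_y\iota=\alpha\sigma^{-2}(X-m^\nu(Y))$ is centered Gaussian with covariance at most $C\,\mathrm{Id}$. Condition on $\xi_k$ and split $\mathsf T_k$ into its mean and its fluctuation. By (15), Cauchy–Schwarz and centering,
$$\mathbb E\|\mathsf T_k\|^2\le C\min\{\mathbb P^*(e^{\iota_{t_k}}\le\theta),\,\mathbb P^*(e^{\iota_{t_k}}>\theta)\}+\mathbb E^*\big[e^{\iota_{t_k}}\|\nabla_y\iota_{t_k}\|^2;e^{\iota_{t_k}}\le\theta\big].$$
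By (16) and Chebyshev's inequality, the first term is $o(1)$ uniformly over $|t_k-t_*|\ge b^{-1/4}$. The second is at most $Cb\,\mathbb E^*[e^{\iota_{t_k}};e^{\iota_{t_k}}\le\theta]+o(1)$, by the Gaussian tail of $\|\nabla_y\iota\|$. As $\gamma b=A$, (20) yields $\gamma\sum_k\mathbb E\|\mathsf T_k\|^2\le CA^{-1/2}+o(1)$. Hence
$$\gamma\sum_k\|s^\pi_{t_k}-s^\nu_{t_k}\|^2(\xi_k)\le A^{-1/4} \tag{21}$$
with probability at least $1-CA^{-1/4}-o(1)$. On this event each score difference is at most $\sqrt K=\sqrt{b/A}$, which gives the third condition in (18).

**Step 3: comparison of the chains.** We use the following fact. Consider two chains with the same initial law and Gaussian transitions with the same isotropic covariances. Add up the squared differences of their transition means, each divided by the noise variance. If under the first chain this sum exceeds $v$ with probability at most $\delta$, then the two laws are within $\delta+\sqrt v$ in total variation.

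Indeed, define a third chain which uses the second kernel as long as the running sum, current term included, is at most $v$, and the first kernel afterwards. By Pinsker's inequality it is within $\sqrt v/2$ of the first chain. It agrees with the second chain unless it switches, and this has probability at most $\delta+\sqrt v/2$.

Apply this, for each codebook, to $\xi$ and to the chain (1) for $\pi$ started from $\nu_0$. By (19), the sum is at most $C$ times the left side of (21), plus $C\gamma^3\sum_k\|\xi_k\|^2$. The last term has mean $O(A/K)=o(1)$. We can thus take $v=CA^{-1/4}$. By Lemma C.1, replacing $\nu_0$ by $\pi_0$ costs $o(1)$ in expected total variation.

Averaged over codebooks, the chain (1) for $\pi$ therefore fails to be good at some $t_k\ge t_\circ$ with probability at most $CA^{-1/8}+o(1)$. Markov's inequality provides the required codebook. ∎

### D.2 Proof of Theorem 3.4

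Fix the codebook of Lemma D.1 and let $n=\lfloor d/b\rfloor$. Let $q=\pi^{\otimes n}$, with any remaining coordinates set to zero. Then $\mathbb E_q\exp(\|X\|/(C\sqrt d))\le2$.

Let $\mathcal C(x)\subset\{1,\dots,n\}$ be the set of blocks of $x$ that are codewords, and let $E=\{|\mathcal C|<n/4\}$. Hoeffding's inequality gives $q(E)\le e^{-n/8}$. For a large constant $B$, define
$$p\propto(\mathbf 1_{E^c}+e^{-Bd}\,\mathbf 1_E)\,q .$$
The normalizing constant is at most one, so $\log(\mathrm dq/\mathrm dp)\le Bd\,\mathbf 1_E$ and
$$\mathrm{KL}(q|p)\le Bd\,e^{-n/8}.$$

The blocks of the target chain are independent. By Lemma D.1 and Hoeffding's inequality, with probability at least $1-e^{-n/128}$ there is a set $\mathcal I$ of at least $7n/8$ blocks which are good at all $t_k\ge t_\circ$. Work on this event. Fix $t=t_k\ge t_\circ$, and write $y=\hat Y_k$ and $e_i=y^i/\|y^i\|$.

Under the prior $p$, the posterior probability of a value $\mathcal C$ is proportional to $\prod_{i\in\mathcal C}\Gamma_t(y^i)$, multiplied by $e^{-Bd}$ if $|\mathcal C|<n/4$. For $i\in\mathcal I$, the bounds on $\|y^i\|$ and $\|x_j\|$ give $\Gamma_t(y^i)\ge e^{-Cb}$. Comparing each $\mathcal C$ with $\mathcal C\cup\mathcal I$, we obtain
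$$p(E\,|\,y)\le2^ne^{Cd-Bd}\le1/2$$
for $B$ large. Outside $E$ we have $|\mathcal C\cap\mathcal I|\ge n/8$. Hence $\sum_{i\in\mathcal I}p(i\in\mathcal C\,|\,y)\ge n/16$.

Given $\mathcal C$, the posterior mean of block $i$ is $m_t^\nu(y^i)$ if $i\notin\mathcal C$, and is a convex combination of codewords otherwise. Under the prior $q$, the posterior mean of block $i$ is $m_t^\pi(y^i)$. By (18), for $A$ large,
$$\sum_{i\in\mathcal I}\big\langle e_i,(m_t^q(y)-m_t^p(y))^i\big\rangle\ge\frac{a\upsilon\,n\sqrt b}{16}-Cn\sqrt{b/A}\ge cn\sqrt b .$$
By Cauchy–Schwarz, $\|m_t^q(y)-m_t^p(y)\|\ge c\sqrt{nb}$, and so $\|\Delta_k(y)\|\ge c\sqrt{\gamma nb}\ge c\sqrt n$. Therefore
$$\mathbb EN\ge\big((1-\eta/2)K-1\big)\,(1-e^{-n/128})\,\psi(c\sqrt n).$$
This is at least $(1-\eta)K$ once $K$ and $n$ are large. Since $A$ is now fixed and $n\ge d/(2AK)$, the theorem follows. ∎
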